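\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of Proxy Identification under Latent Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Tsai et al.\ (2024) that a proxy and a concept variable identify the optimal target predictor when the law of a hidden confounder shifts. We prove both of its conclusions, for an arbitrary confounder, from one identity. The mean residual of a candidate bridge function, given the confounder and the concept, is the same function in both domains. For a source bridge it vanishes almost surely in the source, and therefore also in the target. The prediction formula follows directly, without passing through a target bridge or completeness in the target. The same argument covers the multi-domain setting.
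\end{abstract}

\section{Introduction}

Suppose that labels $Y$ are available in a source domain $P$, and that we wish to predict them from covariates $X$ in a target domain $Q$. Under \emph{latent shift} \citep{alabdulmohsin}, the domains differ only in the law of a hidden common cause $U$ of $X$ and $Y$. The regression of $Y$ on $X$ then changes, and $U$ is not available to correct it.

\citet[Theorem~4.1]{tsai} showed that the target regression can still be recovered if both domains record a proxy $W$ of $U$ and a concept $C$ through which $X$ acts on $Y$. One solves an integral equation in the source for a \emph{bridge function} $h_0^p(w,c)$, and averages it over the target law of $(W,C)$ given $x$.

Their proof has two stages. The first takes a bridge in each domain, derives a latent integral equation for each, and compares the two. The second expands the target predictor as a triple integral of the target bridge, splits the latent space according to the support of $Q(U\mid x,c)$, exchanges the bridges on one piece, and reassembles the integral.

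\textbf{Contributions.}
We give a five-sentence proof (Appendix~\ref{app:main}) in which the bridges are never exchanged. It works with one mean residual, shared by the two domains, so the whole transfer is the fact that a source null set is a target null set. The only outside tool is Fubini's theorem. Because the target bridge has left the derivation of the prediction formula, that formula also holds under fewer hypotheses (Proposition~\ref{prop:source}). The original proof is already elementary, and our use of completeness is the standard one. The simplification lies in the transfer between domains.

\section{Related Work}

\textbf{Proximal causal inference.}
Building on \citet{kuroki}, \citet[Theorem~1]{miao} proved that completeness turns an observed bridge equation into a latent one. \citet{kallus} write both equations as moment conditions on the residual $Y-h$, and record that their solution sets agree under completeness. We take the residual formulation and the completeness step from these works, and derive what we need from scratch. The step is also the uniqueness argument of \citet{lehmann}, with $x$ as the parameter and $U$ as a complete sufficient statistic.

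\textbf{Proxies across populations.}
\citet{yue} use completeness to argue that a proxy function does not depend on the domain. \citet{su} transport an average treatment effect with bridges posited only in the source population, using a reweighting bridge in addition to the outcome bridge. \citet{iglesias} identify a target interventional law for a discrete confounder. They note that their result needs no faithfulness and tolerates a direct shift in $X$. Proposition~\ref{prop:source} makes the corresponding relaxations in the concept setting.

\textbf{Latent shift.}
The model is due to \citet{alabdulmohsin}, who recover the law of a discrete $U$. The closest work is \citet{tsai}, whose theorem we reprove. We know of no proof of it other than the one in their Appendix~B.1. \citet{rahiminasab} study the multi-domain problem under a rank condition on classes of latent values, in place of completeness.

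\section{Problem Framework}

All variables take values in standard Borel spaces, and $Y$ is real. We write $(f,F)$ for either $(p,P)$ or $(q,Q)$, and $\E_f$ for expectation under $F$. The source reveals $(X,C,W,Y)$ and the target reveals $(X,C,W)$. The quantity sought is $\E_q[Y\mid x]$.

\begin{assumption}[Latent shift]\label{a:shift}
The two domains share the conditional law of $(X,C,W,Y)$ given $U$.
\end{assumption}

\begin{assumption}[Structure]\label{a:markov}
Both laws are Markov for the graph with an edge from $U$ to each of $X,C,W,Y$, together with the edges $X\to C\to Y$ and $W\to Y$.
\end{assumption}

\citet{tsai} also assume faithfulness and $P(U)\neq Q(U)$; we need neither. The two assumptions say that each joint law has the form
\[
F(\dd u)\,P(\dd x,\dd c\mid u)\,P(\dd w\mid u)\,P(\dd y\mid u,c,w).
\]
Conditioning on $(x,c)$ affects only the first two factors, so
\begin{equation}\label{eq:factor}
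F(\dd u,\dd w,\dd y\mid x,c)=F(\dd u\mid x,c)\,P(\dd w\mid u)\,P(\dd y\mid u,c,w).
\end{equation}
We fix versions of the conditional laws of this form, and obtain laws given $x$ by integrating over $F(\dd c\mid x)$. Statements about every $x$ or every $c$ refer to these versions. In particular $Q(\dd w\mid u)=P(\dd w\mid u)$, and $\E[Y\mid u,c]$ needs no domain index.

\section{Identification under Latent Shift}

\subsection{Identification with a Concept}

A measurable function $h$ is a \emph{bridge for $F$} if
\begin{equation}\label{eq:bridge}
\E_f[Y\mid x,c]=\int h(w,c)\,F(\dd w\mid x,c)\qquad\text{for all }x,c.
\end{equation}
The \emph{mean residual} of a function $h$ is
\begin{equation}\label{eq:residual}
r_h(u,c)=\E[Y\mid u,c]-\int h(w,c)\,P(\dd w\mid u).
\end{equation}
Equation~\eqref{eq:bridge} depends on the domain, but $r_h$ does not. Two more assumptions let us use this.

\begin{assumption}[Completeness]\label{a:complete}
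In each domain, for each $c$ and each square-integrable $g$,
\[
\E_f[g(U)\mid x,c]=0\ \text{ for all }x
\quad\Longleftrightarrow\quad
g=0\ \ F(U)\text{-almost surely}.
\]
\end{assumption}

This is the ``informative variables'' assumption of \citet{tsai}. We have made explicit that $c$ is held fixed, as it is in their proof and in Condition~(ii) of \citet{miao}, to which they refer. If their wording is instead read as one condition over all pairs $(x,c)$, the theorem is false (Example~\ref{ex:joint}).

\begin{assumption}[Positivity]\label{a:positive}
$Q(U)\ll P(U)$.
\end{assumption}

This is implied by the condition of \citet{tsai} that the source density or mass function of $U$ is positive wherever the target one is.

\textbf{Integrability.}
We keep two conventions that are implicit in the original proof. First, the integrals in \eqref{eq:bridge}, in \eqref{eq:residual} (for almost every $u$) and in the conclusions below are understood to converge absolutely. Second, for each bridge $h$ assumed to exist, $r_h(\cdot,c)$ is square-integrable in that bridge's own domain. This is exactly the function to which \citet{tsai} apply completeness, and the theorem is false if the condition is omitted (Example~\ref{ex:moment}). Square-integrability may refer to $F(U)$ or to $F(U\mid c)$, provided the same choice is made in Assumption~\ref{a:complete}. With the second choice, finite second moments of $Y$ and $h(W,c)$ given $c$ suffice, by Jensen's inequality.

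\begin{theorem}[{\citealp[Theorem~4.1]{tsai}}]\label{thm:main}
Let Assumptions~\ref{a:shift}--\ref{a:positive} hold, and let $h_0^p$ and $h_0^q$ be any bridges for $P$ and $Q$. Then, for every $c$,
\begin{equation}\label{eq:agree}
\int h_0^p(w,c)\,P(\dd w\mid u)=\int h_0^q(w,c)\,Q(\dd w\mid u)
\qquad Q(U)\text{-almost surely},
\end{equation}
and, for every $x$,
\begin{equation}\label{eq:predict}
\E_q[Y\mid x]=\int h_0^p(w,c)\,Q(\dd w,\dd c\mid x).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The bridges need not be unique, $U$ need not be discrete, and $\dd Q/\dd P$ need not be bounded. The regularity conditions in Appendix~A.2 of \citet{tsai} serve to guarantee that the bridges exist, and play no further part. If ``all $x$'' in \eqref{eq:bridge} and Assumption~\ref{a:complete} is replaced by ``$F(X\mid c)$-almost all $x$'', the same proof gives \eqref{eq:agree} unchanged and \eqref{eq:predict} for $Q$-almost all $x$.

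Our derivation of \eqref{eq:predict} does not use \eqref{eq:agree}, so most hypotheses on the target can be removed from it.

\begin{proposition}\label{prop:source}
Let $P$ satisfy Assumptions~\ref{a:markov} and~\ref{a:complete}, and let $h_0^p$ be a bridge for $P$. Let $Q$ be any law of the form
$Q(\dd u,\dd x,\dd c)\,P(\dd w\mid u)\,P(\dd y\mid u,c,w)$
with $Q(U,C)\ll P(U,C)$. Then $h_0^p$ solves the target equation~\eqref{eq:bridge} for $Q$-almost all $(x,c)$, and \eqref{eq:predict} holds for $Q$-almost all $x$.
\end{proposition}

See Appendix~\ref{app:source} for the proof. Assumptions~\ref{a:shift} and~\ref{a:positive} imply these conditions on $Q$, and the proposition also allows the law of $(X,C)$ given $U$ to shift. Existence of a target bridge has become a conclusion. Target completeness matters only for \eqref{eq:agree}, where it cannot be dropped (Example~\ref{ex:target}).

\subsection{Identification with Multiple Domains}

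In the second setting of \citet{tsai} there is no concept. A domain $z$ has law
\begin{equation}\label{eq:multi}
P(\dd u\mid z)\,P(\dd x\mid u)\,P(\dd w\mid u)\,P(\dd y\mid u,x,w).
\end{equation}
The sources form a set $\mathcal Z_p$, the target $Q$ is one further domain, and $P(U)$ is the marginal law of $U$. The mean residual of a function $m$ is now
$r_m(u,x)=\E[Y\mid u,x]-\int m(w,x)\,P(\dd w\mid u)$, with the same integrability conventions.

\begin{proposition}[{\citealp[Section~4.2]{tsai}}]\label{prop:multi}
Fix $x$ with $Q(U\mid x)\ll P(U)$. Suppose that every square-integrable $g$ with $\E[g(U)\mid x,z]=0$ for all $z\in\mathcal Z_p$ vanishes $P(U)$-almost surely. If $\E[Y-m_0(W,x)\mid x,z]=0$ for all $z\in\mathcal Z_p$, then
\[
\E_q[Y\mid x]=\int m_0(w,x)\,Q(\dd w\mid x).
\]
\end{proposition}

The proof is in Appendix~\ref{app:multi}. The absolute continuity is the support condition used in Appendix~B.3 of \citet{tsai}.

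\section{Discussion}

Under completeness, being a bridge means having zero mean residual almost surely. The law of $U$ enters this property only through its null sets, which is why a bridge survives every absolutely continuous latent shift. The argument concerns identification only. It does not say when a source bridge exists, or how errors in an estimated bridge carry over to the target.

\appendix

\section{Transferring the Residual}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Integrating $y-h(w,c)$ against \eqref{eq:factor} gives, in either domain,
\begin{equation}\label{eq:key}
\E_f[Y-h(W,c)\mid x,c]=\E_f[r_h(U,c)\mid x,c].
\end{equation}
For $h=h_0^f$ the left side is zero for all $x$, so completeness gives $r_{h_0^f}(\cdot,c)=0$ $F(U)$-almost surely. By positivity, for every $c$,
\begin{equation}\label{eq:zero}
r_{h_0^p}(\cdot,c)=0=r_{h_0^q}(\cdot,c)\qquad Q(U)\text{-almost surely}.
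\end{equation}
Cancelling $\E[Y\mid u,c]$ from the two ends gives \eqref{eq:agree}. The first equality in \eqref{eq:zero} makes the right side of \eqref{eq:key} zero for $f=q$ and $h=h_0^p$ (the direction $\Leftarrow$ of Assumption~\ref{a:complete}), and integrating the left side over $Q(\dd c\mid x)$ gives \eqref{eq:predict}. \qed

\subsection{Proof of Proposition~\ref{prop:source}}\label{app:source}

As above, $r_{h_0^p}(\cdot,c)=0$ $P(U)$-almost surely for every $c$. The direction $\Leftarrow$ of Assumption~\ref{a:complete} in the source, applied to $|r_{h_0^p}(\cdot,c)|$, shows that $r_{h_0^p}(U,C)=0$ almost surely under $P$, and hence under $Q$. The form of $Q$ gives \eqref{eq:key} for $f=q$, and its right side is zero for $Q$-almost all $(x,c)$. This is the target bridge equation. Integrating it over $Q(\dd c\mid x)$ gives \eqref{eq:predict}. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

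By \eqref{eq:multi}, every domain $z$ satisfies
$\E[Y-m_0(W,x)\mid x,z]=\E[r_{m_0}(U,x)\mid x,z]$.
The left side is zero for all $z\in\mathcal Z_p$, so $r_{m_0}(\cdot,x)$ vanishes almost surely under $P(U)$, and hence under $Q(U\mid x)$. Both sides are therefore zero in the target. \qed

\section{Examples on the Assumptions}

The proofs above do not depend on this appendix. The first two examples show that our readings of completeness and integrability cannot simply be dropped, even under the other hypotheses of \citet{tsai}. Those hypotheses include faithfulness and the following regularity conditions, in each domain and for each $c$:
\begin{enumerate}
\item[(R1)] a square-integrable $g$ with $\E_f[g(X)\mid W,c]=0$ vanishes almost surely;
\item[(R2)] $\iint f(w\mid x,c)f(x\mid w,c)\,\dd w\,\dd x<\infty$;
\item[(R3)] $\E_f[Y\mid X,c]$ is square-integrable and $\sum_i\lambda_i^{-2}\langle\E_f[Y\mid X,c],\psi_i\rangle^2<\infty$, where $(\lambda_i,\phi_i,\psi_i)$ is a singular system of $h\mapsto\E_f[h(W)\mid X,c]$.
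\end{enumerate}
Condition (R3) holds whenever there is a bounded bridge $h$, since the series is then $\sum_i\langle h(\cdot,c),\phi_i\rangle^2$. For faithfulness we use the theorem of \citet{meek}: for a directed acyclic graph whose variables have finitely many states (at least two each), the conditional probability tables giving an unfaithful law form a Lebesgue null set.

\begin{example}[Completeness jointly in $(x,c)$ is not enough]\label{ex:joint}
Let $A,B,\varepsilon$ be independent signs. In both domains $A$ has mean $0$ and $\varepsilon$ has mean $1/2$, while $\E_p[B]=0$ and $\E_q[B]=1/2$. Set
\[
U=(A,B),\qquad X=W=A,\qquad C=B\varepsilon,\qquad Y=B.
\]
The $4\times4$ matrix $P(x,c\mid u)$ is invertible and $U$ has full support. So, in either domain, $\E_f[g(U)\mid x,c]=0$ for all pairs $(x,c)$ forces $g=0$. For each $c$ the $2\times2$ matrix $F(w,x\mid c)$ is invertible, so each domain has a unique bridge and (R1)--(R3) hold.

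Here $h_0^p(w,c)=c/2$ and $h_0^q(w,1)=4/5$, so \eqref{eq:agree} fails. So does \eqref{eq:predict}, because
\[
\E_q[Y\mid x]=\tfrac12,\qquad \E_q[h_0^p(W,C)\mid x]=\tfrac18.
\]
Invertibility and both failures persist under small changes to the shared tables and the two laws of $U$. By Meek's theorem and Fubini's theorem, almost every such change makes both domains faithful.
\end{example}

\begin{example}[The residual needs a moment condition]\label{ex:moment}
Let $C$ be constant and $P(X=x)\propto3^{-x}$ for $x=0,1,\dots$. Given $X$, let $U=X$ with probability $2/3$ and $U=X+1$ otherwise. Given $(U,X)$, let $W=U$ with probability $2^{-U}$ and $W=*$ otherwise. Put $Y=(-2)^U$, which is integrable but not square-integrable. Define $Q$ by $\dd Q/\dd P\propto\rho(U)$, with $\rho(0)=2$ and $\rho(u)=1$ for $u\ge1$.

The equations $\E_p[g(U)\mid x]=0$ read $2g(x)+g(x+1)=0$, so $g$ is a multiple of $(-2)^u$. In the target the same holds for $\rho g$. No nonzero solution is square-integrable, so Assumption~\ref{a:complete} holds. We have $\E_p[Y\mid x]=0$ and $\E_q[Y\mid x]=\frac25\mathbf 1\{x=0\}$. Hence $h_0^p=0$ and $h_0^q=\frac12\mathbf 1\{w=0\}$ are bounded bridges, and \eqref{eq:predict} fails at $x=0$. Condition (R1) follows by induction on $w=0,1,\dots$, and the sum in (R2) is at most $1+\sum_{w\ge0}2^{-w}$.

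To obtain faithfulness, take an independent binary model $(U',X',C',W',Y')$ on the same graph, common to both domains, with $Y'\in\{0,\frac12\}$. Choose its tables generically, so that it is faithful and the matrices $P(u'\mid x',c')$ and $P(w',x'\mid c')$ are invertible for each $c'$. Use the variables $(U,U')$, $(X,X')$, $C'$, $(W,W')$ and $Y+Y'$. The last determines $(Y,Y')$, so any conditional independence in the combined model holds in the binary one. The combined model is therefore faithful. Invertibility preserves Assumption~\ref{a:complete} and (R1), the sum in (R2) gains a finite factor, and the bridges add. The error in \eqref{eq:predict} remains $2/5$.
\end{example}

\begin{example}[Equation~\eqref{eq:agree} needs target completeness]\label{ex:target}
Keep the source law of $(U,X)$ from the start of Example~\ref{ex:moment}, with $C$ constant. Set $W=U$, $Y=0$ and $\dd Q/\dd P\propto2^U$. In the target, $U$ given $x$ is uniform on $\{x,x+1\}$, so $h_0^p=0$ and $h_0^q=(-1)^w$ are bridges. Every hypothesis of Theorem~\ref{thm:main} as stated here holds except target completeness. Equation~\eqref{eq:agree} fails, while \eqref{eq:predict} holds, as Proposition~\ref{prop:source} requires.
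\end{example}

\end{document}
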